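# Shape constrained kernel-weighted least squares can converge faster than both of its components: Exact rates and the optimal bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape Constrained Kernel-weighted Least Squares (SCKLS) combines the local linear estimator with concave least squares. We ask whether the combination can attain a rate of convergence that neither component attains, and show that it can. For increasing, concave, Lipschitz production functions of $d\ge5$ inputs, the best worst-case mean squared error of SCKLS has exact order $n^{-3/(d+2)}$. The best tuned local linear estimator has order $n^{-3/(d+3)}$, and concave least squares does no better than $n^{-2/d}$. With at most three inputs, SCKLS attains the minimax rate $n^{-4/(d+4)}$ over a polynomially wide range of bandwidths. These gains disappear at the bandwidth that is optimal for the unconstrained estimator. We obtain the corresponding results for every degree of smoothness between one and two.

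## 1 Introduction

A production function can be estimated nonparametrically by local averaging, as in the local linear (LL) estimator. It can also be estimated by imposing monotonicity and concavity, as in Convex Nonparametric Least Squares (CNLS). The SCKLS estimator of Yagi et al. (2020) does both in one quadratic program. Its authors bound its error by a multiple of the error of LL, so their theory shows that the constraints do no harm. In this paper we ask whether SCKLS can have a better rate than both LL and CNLS.

Concave least squares goes back to Hildreth (1954), and Kuosmanen (2008) gave the multivariate formulation. Han and Wellner (2016) obtained global risk bounds. Kur et al. (2024) showed that for $d\ge5$ the worst-case risk is $n^{-2/d}$ up to logarithms, which is larger than the minimax risk $n^{-4/(d+4)}$. For fits with bounded slopes or values, Wang (2026) removed the logarithms, and Cheng and Zhang (2026) studied smooth regression functions. Kur and Putterman (2022) attain the minimax rate up to logarithms with a different estimator, whose running time is $n^{O(d)}$.

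On the kernel side, Mammen et al. (2001) treat constrained smoothers as projections. Aguilera et al. (2011) show that convexifying a smoother preserves its uniform rate. In Lipschitz regression, Wang (2026) attains the minimax rate by projecting bin means. In the last two papers, as in Yagi et al. (2020), the constrained estimator inherits its rate from the smoother.

We show that the constraints in SCKLS change the bias–variance tradeoff itself. For concave functions of smoothness $\beta\in[1,2]$, LL with bandwidth $h$ has worst-case risk of order $h^{\beta+2}+(nh^d)^{-1}$. For $d\neq4$ and $h\ge n^{-1/(d+2)}$, the risk of SCKLS has exact order
$$h^{\beta+2}+\frac{h^2}{\sqrt{nh^d}}+n^{-4/(d+4)},$$
and this expression remains a lower bound for smaller $h$. Hence SCKLS is polynomially faster than both components when $d\ge5$ and $\beta<2$. Its optimal bandwidth is then polynomially smaller than that of LL. This gives a strong form of the closing suggestion of Yagi et al. (2020) that the constrained estimator should need less smoothing. The case $\beta=1$ covers technologies with kinks, such as the Leontief function.

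Section 2 sets out the model and the estimators. Section 3 gives the risk of SCKLS, Section 4 compares it with LL and CNLS, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model Framework and Methodology

### 2.1 Model

We observe inputs $X_j\in\mathbb R^d$ and outputs
$$y_j=g_0(X_j)+\epsilon_j,\qquad j=1,\dots,n.$$
Let $G$ be the set of concave functions $\mathbb R^d\to\mathbb R$ that are nondecreasing in each coordinate. Fix $L>0$ and let $G^1$ consist of the $L$-Lipschitz members of $G$. For $1<\beta\le2$, let $G^\beta$ consist of the differentiable $g\in G^1$ with $|\nabla g(x)-\nabla g(\tilde x)|\le L|x-\tilde x|^{\beta-1}$ for all $x,\tilde x$.

### 2.2 The estimators and their risk

Given evaluation points $x_1,\dots,x_m$, a kernel $K$ and a bandwidth $h$, SCKLS solves
$$\min_{a,b}\ \sum_{i=1}^m\sum_{j=1}^n\{y_j-a_i-b_i'(X_j-x_i)\}^2K\Big(\frac{X_j-x_i}{h}\Big)\tag{1}$$
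subject to $a_l\le a_i+b_i'(x_l-x_i)$ and $b_i\ge0$ for all $i,l$. The fitted function is $\hat g(x)=\min_i\{\hat a_i+\hat b_i'(x-x_i)\}$. No upper bound is placed on the slopes, and $L$ is not used.

LL solves (1) without the constraints. CNLS is any measurable minimizer of $\sum_j\{y_j-g(X_j)\}^2$ over $G$.

We use the loss of Yagi et al. (2020, Theorem 1) and define
$$R_n(h)=\sup_{g_0\in G^\beta}E\Big[1\wedge\frac1m\sum_{i=1}^m\{\hat g(x_i)-g_0(x_i)\}^2\Big].$$
The truncation at one handles rare designs with nearly empty kernel windows. The risks $R_n^{LL}(h)$ and $R_n^{CNLS}$ are defined in the same way.

## 3 Theoretical Properties of SCKLS

**Assumption 1.**

(i) The pairs $(X_j,\epsilon_j)$ are i.i.d. The support $S$ of $X_j$ is compact and convex, with the origin in its interior. The density $f$ is continuous and positive on $S$.

(ii) $E(e^{u\epsilon_j}\mid X_j)\le e^{\sigma^2u^2/2}$ for all real $u$, where $\sigma>0$.

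(iii) $K$ is continuous, nonnegative, even and supported in $[-1,1]^d$, with $K(0)>0$.

(iv) The bandwidth is nonrandom, with $h\to0$ and $nh^d/\log n\to\infty$.

(v) The evaluation points are $S\cap\delta\mathbb Z^d$, where $0<\delta\le h$.

**Assumption 2.** The errors are $N(0,\sigma^2)$ and independent of the inputs.

Condition (ii) makes the errors centered and sub-Gaussian, and allows heteroscedasticity. Condition (iv) ensures that every window contains enough data. Condition (v) allows any uniform grid, from $m\asymp h^{-d}$ points to an arbitrarily dense one. Assumption 2 is used only for lower bounds.

Below, $c$ and $C$ are positive constants depending only on $d,\beta,L,\sigma,S,f,K$, and all bounds hold for sufficiently large $n$. Put
$$r_n=n^{-4/(d+4)}\quad(d\neq4),\qquad r_n=n^{-1/2}\log n\quad(d=4).$$

**Theorem 1.** *Under Assumption 1,*
$$R_n(h)\le C\Big\{h^{\beta+2}+\frac{h^2}{\sqrt{nh^d}}+r_n+\frac1{nh^{d-1}}\Big\}.$$
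*The same bound holds, with the same truncation, for two other losses:*

- *the slope loss $h^2m^{-1}\sum_i|\hat b_i-b_i^0|^2$, where the $b_i^0$ are any fixed supergradients of $g_0$ at the $x_i$;*
- *the integrated squared error over the grid cells contained in $S$.*

**Theorem 2.** *Under Assumptions 1 and 2, if $d\ne4$ then*
$$R_n(h)\ge c\Big\{h^{\beta+2}+\frac{h^2}{\sqrt{nh^d}}+r_n\Big\}.$$
*If $d=4$, this holds with $c$ replaced by $c/\log n$.*

The functions used to prove Theorem 2 are infinitely differentiable, so they satisfy the smoothness assumption of Yagi et al. (2020).

The last term in Theorem 1 comes from the boundary of $S$. It is no larger than the second term when $h\ge n^{-1/(d+2)}$, so the two theorems match in that range if $d\neq4$. Minimizing over $h$ gives the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. ***(At most three inputs)*** *If $d\le3$, the smallest order of $R_n(h)$ is $n^{-4/(d+4)}$. It is attained whenever*
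$$n^{-1/(d+2)}\le h\le n^{-4/\{(\beta+2)(d+4)\}}.$$
2. ***(At least five inputs)*** *If $d\ge5$, the smallest order of $R_n(h)$ is*
$$n^{-(\beta+2)/(d+2\beta)}.$$
*It is attained if and only if $h\asymp n^{-1/(d+2\beta)}$.*

## 4 Comparison with LL and CNLS

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *$R_n^{LL}(h)\asymp h^{\beta+2}+(nh^d)^{-1}$. The smallest order is $n^{-(\beta+2)/(d+\beta+2)}$, attained at $h\asymp n^{-1/(d+\beta+2)}$.*
2. *If $d\ge5$ and $\delta=o(n^{-1/(2d)})$, then $R_n^{CNLS}\ge cn^{-2/d}$.*

We include Theorem 3 so that the three estimators are compared on the same class and under the same loss. Part 2 is a version of the lower bounds of Kur et al. (2024), Wang (2026) and Cheng and Zhang (2026). Its grid condition holds automatically at the bandwidth of Corollary 1. The exponent $3/(d+3)$ for linear methods also appears in Parhi and Nowak (2023), for a class generated by hinge functions.

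For $d\ge5$ and $\beta<2$,
$$\max\Big\{\frac2d,\ \frac{\beta+2}{d+\beta+2}\Big\}<\frac{\beta+2}{d+2\beta}<\frac4{d+4}.$$
Thus SCKLS is polynomially faster than both components, although no admissible bandwidth makes it minimax.

*Table 1. Exponent $e$ in the best worst-case risk $n^{-e}$ for $\beta=1$.*

| Inputs | LL | CNLS | SCKLS | Minimax |
|---|---|---|---|---|
| 2 | 3/5 | not treated | **2/3** | 2/3 |
| 3 | 1/2 | not treated | **4/7** | 4/7 |
| 5 | 3/8 | at most 2/5 | **3/7** | 4/9 |
| 6 | 1/3 | at most 1/3 | **3/8** | 2/5 |
| 10 | 3/13 | at most 1/5 | **1/4** | 2/7 |

The results have three consequences for bandwidth choice.

First, Yagi et al. (2020) choose $h$ by cross-validating the unconstrained estimator. At the order of bandwidth that this rule targets, SCKLS has the same rate as LL. For $\beta<2$ this is polynomially suboptimal in every dimension.

Second, the best bandwidth can look far too small. For $\beta=1$ and $d\ge5$ it satisfies $nh^{d+2}\asymp1$, so the variance of the LL slopes does not tend to zero. The SCKLS marginal products nevertheless have mean squared error $O(n^{-1/(d+2)})$.

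Third, the theorems quantify the robustness seen in the simulations of Yagi et al. (2020). Let $\beta=2$ and divide the bandwidth $n^{-1/(d+4)}$ by $k\ge1$, staying above $n^{-1/(d+2)}$. The order of the LL risk is multiplied by $k^d$. That of SCKLS is multiplied by $k^{d/2-2}$ if $d\ge5$, and is unchanged if $d\le3$.

## 5 Conclusion

We have determined the best worst-case rate of SCKLS for every $\beta\in[1,2]$ and every $d\ne4$. When $d\ge5$ and $\beta<2$, smoothing and shape constraints together give a rate that neither LL nor CNLS attains, provided the bandwidth is chosen for the constrained estimator.

Two gaps remain. For $d=4$ our bounds differ by a logarithm. For $h$ much smaller than $n^{-1/(d+2)}$ they can differ by the boundary term, which does not affect Corollary 1. Data-driven and variable bandwidths are left for future research.

## Appendix A: Technical proofs

### A.1 Summary of the proof strategy

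1. Concavity traps each slope between two difference quotients. This reduces the noise term in (1) to a process indexed by function values, to which chaining applies.
2. (Theorem 1.) We split $S$ into cubes that shrink towards the boundary. On each cube the fit is controlled by its own error and by the curvature of $g_0$, whose total mass is bounded.
3. (Theorem 2, large $h$.) An accurate fit near a kink can be improved by cutting off the ridge.
4. (Theorem 2, small $h$.) An accurate fit near a vertex can be improved by rounding the vertex and using the new curvature to fit noise.

The mechanism in step 4 is due to Kur et al. (2024), and Cheng and Zhang (2026) also modify a least squares fit locally. SCKLS has an additional difficulty: its free slopes can fit noise along a crease that follows the grid. We remove this effect by giving the creases irrational directions.

### A.2 Notation and some useful lemmas

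Put
$$v=(nh^d)^{-1/2},\qquad\lambda=h^2v,\qquad\Lambda_n=\lambda+r_n+hv^2,\qquad t=\delta\lceil h/\delta\rceil\in[h,2h].$$
Coordinates are written $x^{(k)}$, unit vectors $e_k$, and closed balls $B(x,\rho)$. The dilate of a cube $D$ about its center is $kD$. Fix $\rho_0\in(0,1]$ with $B(0,2\rho_0)\subset S$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals one on $[-3,3]^d$ and vanishes outside $[-4,4]^d$.

A *jet* of a concave function $g$ is a vector $\theta=(a_i,b_i)_{i\le m}$ with $a_i=g(x_i)$ and $b_i$ a supergradient at $x_i$. For a smooth function we use its gradient. The feasible vectors in (1) are exactly the jets of members of $G$, and the solution $\hat\theta$ is a jet of $\hat g$. Fix a jet $\theta_0$ of $g_0$.

Let $U_{ij}=(X_j-x_i)/h$ and $\mathbb K_i\psi=(nh^d)^{-1}\sum_jK(U_{ij})\psi(U_{ij})$. Define
$$J_i(\theta)=\mathbb K_i\big[\{g_0(x_i+hu)-a_i-hb_i'u\}^2\big],\qquad J=\delta^d\sum_iJ_i,$$
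$$(\xi_{i0},\dots,\xi_{id})=\frac1{nh^d}\sum_jK(U_{ij})(1,U_{ij}')\epsilon_j,\qquad W_T(\theta)=\delta^d\sum_{x_i\in T}\Big(\xi_{i0}a_i+h\sum_{k=1}^d\xi_{ik}b_i^{(k)}\Big).$$
For vectors $\theta$ and functions $u$, set
$$\|\theta\|_T^2=\delta^d\sum_{x_i\in T}(a_i^2+h^2|b_i|^2),\qquad\|u\|_T^2=\delta^d\sum_{x_i\in T}u(x_i)^2.$$
We omit $T$ when $T=S$. Then $\hat\theta$ minimizes $J-2W$ over the feasible set, and $m\asymp\delta^{-d}$. The *weight* of a set of evaluation points is $\delta^d$ times its cardinality.

**Lemma 1.** *With probability at least $1-1/n$, every cube of side $h$ contains at most $Cnh^d$ observations, and for all $i,a,b$,*
$$c(a^2+|b|^2)\le\mathbb K_i[(a+b'u)^2]\le C(a^2+|b|^2).$$

*Proof.* The kernel is bounded below on some ball $B(0,r_0)$. By convexity, $S\cap B(x_i,r_0h)$ contains a cube of side $4c_1h$, where $c_1$ does not depend on $i$. Partition space into cells of side $c_1h$. By Chernoff's inequality and a union bound, with the stated probability every cell has at most $Cnh^d$ observations and every cell inside $S$ has at least $cnh^d$. The upper bounds follow.

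The cube above contains a $3\times\dots\times3$ block of cells. Move from the center of this block to the corner cell in the direction in which $|a+b'(x-x_i)/h|$ increases. Throughout that cell this quantity is at least $c(|a|+|b|)$, which gives the lower bound. ∎

From now on we condition on such a design, unless stated otherwise.

**Lemma 2.** *Let $\mu\ge0$ be minus the distributional Laplacian of $g_0\in G^\beta$. Then $\mu(B(x,\rho))\le C\rho^{d-1}$, and every tangent plane $\ell$ at $x$ satisfies*
$$0\le\ell-g_0\le C\rho^{2-d}\mu(B(x,2\rho))\quad\text{on }B(x,\rho).$$
*Let $\ell_i^0$ be the $i$-th plane of $\theta_0$, and let $\omega_i$ be the maximum of $\ell_i^0-g_0$ on $x_i+[-h,h]^d$. Then*
$$J(\theta_0)\le C\delta^d\sum_i\omega_i^2\le Ch^{\beta+2}.$$

*Proof.* The function $u=\ell-g_0$ is convex and nonnegative. Its mean $\bar u(r)$ over the sphere of radius $r$ about $x$ is convex and nondecreasing, with $\bar u(0)=0$ and $\bar u'\le L$. By the divergence theorem, $\bar u'(r)=c_dr^{1-d}\mu(B(x,r))$ for almost every $r$. This proves the first bound.

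For $\tilde x\in B(x,\rho)$, the value $u(\tilde x)$ is at most the mean of $u$ over $B(\tilde x,\rho)$. That mean is at most $2^d\bar u(2\rho)\le2^{d+1}\rho\,\bar u'(2\rho-)$, which proves the second bound.

Summing the second bound over the grid gives $\delta^d\sum_i\omega_i\le Ch^2$. Also $\omega_i\le Ch^\beta$, and the last claim follows. ∎

**Lemma 3.** *Let $u$ be concave, and let $D$ be a cube of side $\rho\ge8\delta$ with $4D\subset S$. Put $M=C\rho^{-d/2}\|u\|_{4D}$. Then $|u|\le M$ on $3D$, and $u$ is $CM/\rho$-Lipschitz on $2D$.*

*Proof.* Divide $4D$ into subcubes of side $\rho/8$. Each contains a grid point where $|u|\le M/3$. The points chosen in the corner subcubes have a convex hull containing $\frac{15}4D$, so $u\ge-M/3$ there.

Let $p$ be the point chosen in a subcube touching the center. For $x\in3D$ we have $2p-x\in\frac{15}4D$, so $u(x)\le2u(p)-u(2p-x)\le M$. The Lipschitz bound follows from concavity. ∎

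Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. A *noise field* is a family $(\zeta_x)_{x\in\delta\mathbb Z^d}$ of centered variables with $\|\zeta_x\|_{\psi_2}\le Cv$, where $\zeta_x$ depends only on the errors with $|X_j-x|\le Ch$. Each $(\xi_{ik})_i$, extended by zero, is a noise field.

For a noise field and a fixed function $u$,
$$\Big\|\delta^d\sum_{x_i\in T}\zeta_{x_i}u(x_i)\Big\|_{\psi_2}\le Cn^{-1/2}\|u\|_T.\tag{A.1}$$
To see this, use blocks whose side is a large multiple of $h$. A block $T_0$ contributes norm at most $Cvh^{d/2}\|u\|_{T\cap T_0}$, by the triangle and Cauchy–Schwarz inequalities. The blocks fall into $2^d$ classes, within each of which the contributions are independent and centered. Within a class the squared norms therefore add, up to a constant.

Let $H(\alpha)$ denote the logarithm of the covering number of a class at radius $\alpha$ in the supremum norm. We use the theorem of Bronshtein (1976): the concave functions on a cube of side $\rho$ that are bounded by $M$ and $M/\rho$-Lipschitz satisfy $H(\alpha)\le(CM/\alpha)^{d/2}$ for all $\alpha>0$.

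**Lemma 4.** *Let $\mathcal U$ be a class of functions on a cube $D\subset S$ of side $\rho\ge h$. Suppose that $|u|\le M$ and $\|u\|_D\le r$ for all $u\in\mathcal U$, and that $H(\alpha)\le(M/\alpha)^{d/2}$. For any noise field, the root mean square of $\sup_{u\in\mathcal U}|\delta^d\sum_{x_i\in D}\zeta_{x_i}u(x_i)|$ is at most $C$ times*
$$\begin{cases}\lambda\rho^{d-2}M,&d\ge5,\\ \lambda\rho^{2}M\log(2\rho/h),&d=4,\\ \lambda\rho^{d-2}M+n^{-1/2}(\rho^{d/2}M)^{d/4}r^{1-d/4},&d\le3.\end{cases}$$

*Proof.* We may assume $r\le C\rho^{d/2}M$. Put $\alpha_0=M(h/\rho)^2$ and replace $\mathcal U$ by a $2\alpha_0$-net of at most $e^{H(\alpha_0)}$ of its elements. This changes the supremum by at most $2\alpha_0\delta^d\sum_D|\zeta_{x_i}|$, whose root mean square is at most $C\lambda\rho^{d-2}M$.

On the net, apply (A.1) and Dudley's entropy bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Corollary 2.2.5). The result is
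$$Cn^{-1/2}\Big\{r+\rho^{d/2}\int_0^{Cr\rho^{-d/2}}\Big(\frac M{\alpha\vee\alpha_0}\Big)^{d/4}d\alpha\Big\}.$$
Evaluating the integral gives the three cases. ∎

For $w\in\mathbb Z^d$ put $\Delta_wg(x)=2g(x)-g(x+tw)-g(x-tw)$. This is nonnegative when $g$ is concave.

**Lemma 5.** *Let $g,g^*$ be concave, with supergradients $b,b^*$ at $x$, and put $u=g-g^*$. For any integrable random variable $\zeta$,*
$$\begin{aligned}\zeta\,t(b-b^*)'w\le{}&\zeta\{u(x+tw)-u(x)\}+(|\zeta|-E|\zeta|)\Delta_wu(x)\\&+E|\zeta|\,\Delta_wg(x)+2|\zeta|\Delta_wg^*(x).\end{aligned}\tag{A.2}$$

*Proof.* Concavity gives $0\le tb'w-\{g(x+tw)-g(x)\}\le\Delta_wg(x)$, and likewise for $g^*$. So the left side is at most
$$\zeta\{u(x+tw)-u(x)\}+|\zeta|\{\Delta_wu(x)+2\Delta_wg^*(x)\}.$$
Now center $|\zeta|$ and use $\Delta_wu\le\Delta_wg$. ∎

Suppose that $\zeta$ runs over a finitely supported noise field and $w$ is fixed. After shifting indices, the sum of the first two terms on the right of (A.2) has the form $\sum_x\tilde\zeta_xu(x)$ for another noise field $\tilde\zeta$. Lemma 4 therefore applies to it.

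### A.3 Proof of Theorem 1

#### The noise term

**Proposition 1.** *For every $\kappa>0$,*
$$E\sup_{\theta\ \mathrm{feasible}}\{W(\theta-\theta_0)-\kappa\|\theta-\theta_0\|^2\}\le C_\kappa\Lambda_n.$$

*Proof.* **Step 1: the partition.** Take the maximal half-open dyadic cubes $D$ whose center $x_D$ and side $\rho$ satisfy $\operatorname{dist}(x_D,S^c)\ge10\sqrt d\rho$. They partition the interior of $S$, and by maximality this distance is at most $21\sqrt d\rho$.

Hence there are at most $C\rho^{1-d}$ cubes of side $\rho$, and the balls $B(x_D,4\sqrt d\rho)\supset4D$ have bounded overlap. Let $\mu_D$ be the $\mu$-measure of such a ball. Lemma 2 gives $\sum_D\mu_D\le C$.

Keep the cubes with $\rho\ge8h$. The remaining evaluation points form a set $T$ within $Ch$ of the boundary, of weight at most $Ch$. Completing the square gives
$$E\sup_\theta\{W_T(\theta-\theta_0)-\kappa\|\theta-\theta_0\|_T^2\}\le Chv^2/\kappa.\tag{A.3}$$

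**Step 2: one cube.** Let $Z_D(r)$ be the supremum of $W_D(\theta-\theta_0)$ over feasible $\theta$ with $\|\theta-\theta_0\|_{4D}\le r$. Let $g\in G$ have such a jet, and let $\ell$ be a tangent plane of $g_0$ at $x_D$. By Lemmas 2 and 3, both $g-\ell$ and $g_0-\ell$ are bounded by $M$ and $CM/\rho$-Lipschitz on $2D$, where
$$M=C(\rho^{2-d}\mu_D+\rho^{-d/2}r).$$

Apply (A.2) to the slope terms with $g^*=g_0$, $w=e_k$ and $\zeta=(h/t)\xi_{ik}$. The grid points of $D$ form at most $C(\rho/\delta)^{d-1}t/\delta$ progressions of step $te_k$. Along each of them the sum of $\Delta_{e_k}g$ telescopes to at most $CtM/\rho$. Therefore
$$\delta^d\sum_{x_i\in D}\Delta_{e_k}g(x_i)\le Ch^2\rho^{d-2}M,$$
and the same holds for $g_0$. So the last two terms of (A.2) contribute root mean square at most $C\lambda\rho^{d-2}M$.

The intercept terms and the first two terms of (A.2) are covered by Lemma 4 and Bronshtein's theorem. Thus $Z_D(r)$ obeys the bound of Lemma 4. Substituting $M$ shows that $\{EZ_D(r_D)^2\}^{1/2}\le Cr_D^2$ for
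$$r_D^2=\begin{cases}\lambda\mu_D+n^{-1}(\rho/h)^{d-4},&d\ge5,\\ \lambda\mu_D\log(2\rho/h)+n^{-1}\log^2(2\rho/h),&d=4,\\ \lambda\mu_D+n^{-1}+r_n(\rho^{2-d/2}\mu_D)^{2d/(d+4)},&d\le3.\end{cases}$$

The feasible set is convex and contains $\theta_0$, so $Z_D(r)\le Z_D(r_D)(1+r/r_D)$ for all $r$. Completing the square again gives
$$E\sup_\theta\{W_D(\theta-\theta_0)-\kappa\|\theta-\theta_0\|_{4D}^2\}\le C_\kappa r_D^2.\tag{A.4}$$

**Step 3: summation.** The terms of $r_D^2$ containing $\lambda$ sum to at most $C\lambda$, or to at most $Cr_n$ if $d=4$. By the count of cubes in Step 1, the terms containing $n^{-1}$ sum to at most $Ch^{1-d}/n=Chv^2$ when $d\ge2$. For $d=1$ they sum to at most $Cn^{-1}\log n\le Cr_n$.

For $d\le3$ put $q=2d/(d+4)<1$. By Hölder's inequality, the cubes of side $\rho$ satisfy
$$\sum(\rho^{2-d/2}\mu_D)^q\le C\rho^{(2-d/2)q-(d-1)(1-q)}=C\rho^{(4-d)/(d+4)},$$
which is summable over the dyadic sides.

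Hence $\sum_Dr_D^2\le C\Lambda_n$. Adding (A.3) and (A.4), with $\kappa$ reduced to allow for the bounded overlap, proves the proposition. ∎

#### Putting things together

By Lemma 1 and the optimality of $\hat\theta$,
$$c\|\hat\theta-\theta_0\|^2\le2J(\hat\theta)+2J(\theta_0)\le4J(\theta_0)+4W(\hat\theta-\theta_0).$$
Lemma 2 and Proposition 1 with small $\kappa$ give
$$E\|\hat\theta-\theta_0\|^2\le C(h^{\beta+2}+\Lambda_n).\tag{A.5}$$
The excluded designs add at most $1/n$ to the truncated risk. This proves the claims for values and slopes.

Finally, consider a grid cell in $S$ and one of its vertices $x_i$. On the cell,
$$\min_l\{\hat a_l-g_0(x_l)\}-\omega_i\le\hat g-g_0\le|\hat a_i-g_0(x_i)|+\sqrt d\,h|\hat b_i-b_i^0|+\omega_i,$$
where $x_l$ runs over the vertices. The left inequality holds because $\hat g-g_0\ge\hat g-\ell_i^0$ and the latter function is concave. Squaring and summing over the cells proves the integrated bound. ∎

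### A.4 Proof of Theorem 2

Assumption 2 is in force from here on.

#### Large bandwidths

**Proposition 2.** *There is a constant $C_0$ such that $R_n(h)\ge ch^{\beta+2}$ whenever $h^{\beta+2}\ge C_0\Lambda_n$.*

*Proof.* **Step 1: the function.** We will choose small constants $\tau$ and $\eta$, in that order. Let $\Pi$ be the set of multiples of $\delta\lceil10h^{\beta-1}/\delta\rceil$ in $[-\rho_0,\rho_0]$. It has $N\asymp h^{1-\beta}$ points, at least $10h$ apart. Put
$$g^*(x)=A\sum_{p\in\Pi}\{x^{(1)}-|x^{(1)}-p|\},\qquad g_1(x)=A\sum_{p\in\Pi}\{x^{(1)}-\max(|x^{(1)}-p|,\tau h)\}.$$
Both functions belong to $G$. Choose a jet $\theta_1$ of $g_1$ that agrees with the jet of $g^*$ outside the strips $|x^{(1)}-p|<\tau h$.

Let $g_0$ be the convolution of $g^*$ in its first coordinate with a fixed smooth even density, rescaled to $[-\eta h,\eta h]$. Then $|g_0-g^*|\le A\eta h$. The derivative of $g_0$ lies in $[0,2AN]$, and over a distance $r$ it changes by at most
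$$CA\{\min(1,r/(\eta h))+rh^{1-\beta}\}.$$
So $g_0\in G^\beta$ if $A=c_\eta h^{\beta-1}$ with $c_\eta$ small. Write $F=NA^2h^3$, which has order $h^{\beta+2}$ for fixed $\eta$.

**Step 2: comparison with $\theta_1$.** At points farther than $2h$ from every kink, $J_i(\theta_1)=0$. Among the other points, let $I$ index those whose projection onto the nearest kink hyperplane is at least $10\sqrt d\,h$ from $S^c$. The set $I$ has weight at most $CNh$.

Since $B(pe_1,\rho_0)\subset S$, scaling $S$ about $pe_1$ by factors $1\pm Ch$ shows that the points left over have weight at most $CNh^2$. They contribute at most $ChF$ to $J(\theta_1)$, because $J_i(\theta_1)\le CA^2h^2$ everywhere.

Put $t_1=\delta\lceil\tau h/\delta\rceil$. For $i\in I$, let $M_i$ be $A\eta h$ plus the maximum of $|\hat g-g_0|$ over $x_i$ and the points $x_i\pm t_1e_k$. Note that $J_i^{1/2}$ changes by at most $C$ times the largest change in the residual function on the window.

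If $x_i$ is outside the strips, then $g^*$ is affine on each segment $[x_i-t_1e_k,x_i+t_1e_k]$. Comparison with difference quotients gives $h|\hat b_i-\nabla g^*(x_i)|\le C_\tau M_i$. Hence
$$J_i(\hat\theta)-J_i(\theta_1)\ge-C_\tau AhM_i.$$

If $x_i$ is in the strip at $p$, put $z=(x_i^{(1)}-p)/h$. Whatever the slope $\hat b_i$,
$$J_i(\hat\theta)-J_i(\theta_1)\ge A^2h^2Y_i-CAhM_i,$$
where
$$Y_i=\min_b\mathbb K_i\big[(|z+u^{(1)}|-|z|+b'u)^2\big]-\mathbb K_i\big[(|z+u^{(1)}|-\tau)^2\big].$$

**Step 3: the gain in the strips.** On the event of Lemma 1, $Y_i$ is a bounded Lipschitz function of finitely many averages $\mathbb K_i\psi$. Over the random design, each difference $\mathbb K_i\psi-f(x_i)\int K\psi$ tends to zero in mean, uniformly in $i\in I$.

Because $K$ is even, $\int K(u)\,u\,(|z+u^{(1)}|-|z|)\,du=O(|z|)$. So in the limit, minimizing over $b$ gains only $O(z^2)$ relative to $b=0$. With $k_1=\int K(u)|u^{(1)}|\,du$, we obtain
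$$Y_i=f(x_i)\{2k_1(\tau-|z|)+O(\tau^2)\}+o(1),$$
where the last term tends to zero in mean on that event.

The points of $I$ in the strips have weight at least $cN\tau h$, and at least a third of them have $|z|\le\tau/2$. Fix $\tau$ small. With design probability tending to one, the sum of $\delta^dY_i$ over these points is at least $c\tau^2Nh$. On such designs, the Cauchy–Schwarz inequality gives
$$J(\hat\theta)-J(\theta_1)\ge(c\tau^2-C_\tau\eta-Ch)F-C_\tau F^{1/2}\|\hat g-g_0\|.\tag{A.6}$$
Fix $\eta$ so that the bracket is at least $c\tau^2/2$ for large $n$.

**Step 4: conclusion.** By optimality, the left side of (A.6) is at most $2W(\hat\theta-\theta_1)$. Since $EW(\theta_1-\theta_0)=0$, Proposition 1 and (A.5) bound its expectation by $C\kappa h^{\beta+2}+C_\kappa\Lambda_n$. Choose $\kappa$ small and then $C_0$ large, so that this is at most $c\tau^2F/4$.

Now (A.6) gives $E\|\hat g-g_0\|\ge ch^{(\beta+2)/2}$, while (A.5) gives $E\|\hat g-g_0\|^2\le Ch^{\beta+2}$. By the Paley–Zygmund inequality, $\|\hat g-g_0\|^2\ge ch^{\beta+2}$ with probability at least $c$. ∎

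#### Small bandwidths

Let $P$ be the minimum of finitely many affine functions. Its *creases* are the $(d-1)$-dimensional faces where two affine pieces meet. We call $P$ *irrational* if no crease has a normal proportional to an integer vector.

**Lemma 6.** *Let $\nu$ be a unit vector that is not proportional to an integer vector. For every $\gamma>0$, each $e_k$ is a finite real combination $\sum_wc_ww$ of integer vectors with $\sum_w|c_w|(\nu'w)^2\le\gamma$.*

*Proof.* Let $\mathcal N(z)$ be the infimum of this cost over all representations of $z$. It is a finite seminorm, hence continuous.

If $z\perp\nu$, the coordinatewise integer part $w$ of $qz$ satisfies $|\nu'w|\le\sqrt d$. So $\mathcal N(w/q)\le d/q$, and letting $q\to\infty$ gives $\mathcal N(z)=0$. Thus $\mathcal N(z)=|\nu'z|\mathcal N(\nu)$ for every $z$.

For an integer vector $w$ we have $\mathcal N(w)\le(\nu'w)^2$, so $\mathcal N(\nu)\le|\nu'w|$ whenever $\nu'w\ne0$. The numbers $\nu'w$ form a dense subgroup of $\mathbb R$. Hence $\mathcal N=0$. ∎

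The next lemma says that functions close to an irrational polyhedral function can fit very little noise. For a cube $D=x_D+[-s,s]^d$ with $4D\subset S$, we use the local coordinate $z=(x-x_D)/s$.

**Lemma 7.** *Let $d\ge5$, let $P$ be irrational and let $\gamma>0$. There is $\eta\in(0,1/16)$ such that the following holds once $s/h$ exceeds a constant. Let $g^*=\ell+As^2P(z)$, with $\ell$ affine and $A>0$, and let $\theta^*$ be a nonrandom jet of $g^*$. Then*
$$E\sup_\theta|W_D(\theta-\theta^*)|\le\gamma A\lambda s^d,$$
*where $\theta$ runs over the jets of concave $g$ with $|g-g^*|\le A\eta s^2$ on $2D$.*

*Proof.* By linearity we may take $A=1$ and $\ell=0$. By symmetry of the noise it suffices to bound the supremum without the absolute value.

**Step 1: entropy.** As a function of $z\in[-\frac32,\frac32]^d$, the difference $u=(g-g^*)/s^2$ is bounded by $\eta$ and $C$-Lipschitz. It is concave on each affine piece of $P$.

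Triangulate these pieces. Every point of a simplex has a relative neighborhood that is a parallelepiped contained in the simplex, namely a small box in $d$ of its barycentric coordinates. By compactness, finitely many such parallelepipeds cover the cube.

Identify one of them with $[0,1]^d$. As in Guntuboyina and Sen (2013), cut each axis at $1/2$ and at the distances $\eta,2\eta,4\eta,\ldots<1/2$ from either end. This gives at most $C\log^d(1/\eta)$ boxes.

After a box is rescaled to the unit cube, $u$ is $C\eta$-Lipschitz on it. In a coordinate whose interval is an end interval, this follows from the Lipschitz bound. In the other coordinates it follows from concavity and $|u|\le\eta$.

Applying Bronshtein's theorem on each box, the class of functions $g-g^*$ on $\frac32D$ satisfies the conditions of Lemma 4 with $M=Cs^2\eta\log^2(1/\eta)$. So each noise field contributes at most
$$C\eta\log^2(1/\eta)\,\lambda s^d.\tag{A.7}$$

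**Step 2: slopes.** Fix $\gamma_1>0$. Let the creases be $\Phi_1,\dots,\Phi_N$, with unit normals $\nu_r$. Their pairwise intersections have zero area. We can therefore choose smooth functions $\chi_0,\dots,\chi_N$, with values in $[0,1]$ and support in $(-\frac54,\frac54)^d$, such that:

- they sum to one on $[-1,1]^d$;
- for $r\ge1$, the function $\chi_r$ vanishes on all creases other than $\Phi_r$;
- the integral of $\chi_0$ over the creases is at most $\gamma_1$.

For $r\ge1$, use Lemma 6 to write $e_k=\sum_wc_{rkw}w$ with $\sum_w|c_{rkw}|(\nu_r'w)^2\le\gamma_1$. For $r=0$ use the trivial representation of $e_k$.

Decompose the slope terms of $W_D$ accordingly, and apply (A.2) with $\zeta=(h/t)c_{rkw}\chi_r(z)\xi_{ik}$. The intercept terms and the first two terms of (A.2) are bounded by (A.7), with a constant that depends on $\gamma_1$ but not on $\eta$.

For the last two terms, summation by parts and a Riemann sum give, for $g$ and also for $g^*$,
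$$\delta^d\sum_{x\in\delta\mathbb Z^d}\chi_r(z)\Delta_wg(x)=t^2s^d\Big\{-\int P\,\partial_w^2\chi_r\,dz+O_{\gamma_1}(\eta+h/s)\Big\}.$$
If $j_l$ is the size of the jump of $\nabla P$ across $\Phi_l$, then
$$-\int P\,\partial_w^2\chi_r\,dz=\sum_lj_l(\nu_l'w)^2\int_{\Phi_l}\chi_r.$$
Multiply by $Cv|c_{rkw}|$ and sum over $r,k,w$. The expected contribution of these terms is at most
$$\{C\gamma_1+C_{\gamma_1}(\eta+h/s)\}\lambda s^d.$$
Choosing $\gamma_1$ small, then $\eta$ small, and then $s/h$ large completes the proof. ∎

**Proposition 3.** *If $d\ge5$, there is $c_0>0$ such that $R_n(h)\ge c\lambda$ whenever $nh^{d+4}\le c_0$.*

*Proof.* Put $s=\lambda^{1/4}$. Then $s\to0$, and $s/h=(nh^{d+4})^{-1/8}$ is as large as we need if $c_0$ is small.

**Step 1: three local shapes.** For a rotation $O$, define
$$P(z)=-|Oz|_1,\qquad P_1=\min\{P,\tfrac12P-\tfrac14\},$$
where $|\cdot|_1$ is the $\ell_1$ norm. The crease normals are the finitely many directions $O'e_k$ and $O'(\pm1,\dots,\pm1)'$. Almost every $O$ makes both functions irrational, and we fix such an $O$.

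Let $V=\{|Oz|_1\le\frac14\}$ and $Q(z)=-\frac9{32}-|z|^2$. Put $P_2=\min(P_1,Q)$ on $V$ and $P_2=P_1$ elsewhere. On the boundary of $V$ we have $Q\ge-\frac{11}{32}>-\frac38=P_1$, so $P_2$ is concave. Moreover, $P_2=Q$ on $V_0=\{|Oz|_1<\frac1{16}\}$.

**Step 2: bumps.** Consider a cube $D$ as in Lemma 7. Choose at least $c(s/h)^d$ centers $p_l$, at least $11h$ apart in the maximum norm, so that each $\phi_l=\phi((\cdot-p_l)/h)$ is supported in $\{z\in V_0\}$. Let $Z_l$ be the value of $W$ at the jet of $\phi_l$. The $Z_l$ are independent centered Gaussian variables.

Write $Z_l=n^{-1}\sum_jT_j\epsilon_j$. For the at most $Cnh^d$ observations with $|X_j-p_l|_\infty\le2h$, we have $T_j=(\delta/h)^d\sum_iK(U_{ij})$. By Lemma 1, applied to the $x_i$ with $|x_i-p_l|_\infty\le h$, these $T_j$ sum to at least $cnh^d$. The Cauchy–Schwarz inequality then gives $\operatorname{Var}Z_l\ge c(h^dv)^2$.

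Put $\psi=c_2h^2\sum_l\operatorname{sign}(Z_l)\phi_l$, with $c_2$ so small that the Hessian of $\psi$ has norm at most two. Then $s^2P_2(z)+\psi(x)$ is concave. By Chebyshev's inequality there is $c_3>0$ such that, with probability at least $0.9$, the jet $\theta_\psi$ of $\psi$ satisfies
$$W(\theta_\psi)=c_2h^2\sum_l|Z_l|\ge4c_3\lambda s^d.\tag{A.8}$$
Fix $\eta$ so that Lemma 7 holds for both $P$ and $P_1$ with $\gamma=c_3/10$.

**Step 3: the function.** For a small constant $A$, let
$$g^*(x)=A\Big\{C_1\sum_kx^{(k)}-s\sum_k\sum_{l\in\mathbb Z,\,|l|\le1/s}\big|(Ox)^{(k)}-10\sqrt d\,sl\big|\Big\}.$$
Choose the constant $C_1$ so that all partial derivatives are at least $A$. There are at least $cs^{-d}$ vertices $x_D$ of $g^*$ for which the cubes $4D$ are disjoint and lie in $S$. On each such $4D$ we have $g^*=\ell_D+As^2P(z)$, where $\ell_D$ is affine with all slopes at least $A$.

Let $g_0$ be the convolution of $g^*$ with a fixed smooth even density, rescaled to radius $c\eta s$. Then $|g_0-g^*|\le A\eta s^2/2$. The gradient of $g_0$ is bounded by $CA$ and its Hessian by $CA/\eta$. Thus $g_0\in G^\beta$ when $A$ is small.

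**Step 4: an accurate fit cannot be optimal.** Fix one of these cubes $D$. Let $\theta^*$ be a nonrandom jet of $g^*$. Let $\theta_1$ and $\theta_2$ be nonrandom jets of $\ell_D+As^2P_1$ and $\ell_D+As^2P_2$, chosen to agree outside $V$.

By (A.1), the standard deviation of $W_D(\theta_2-\theta^*)$ is at most
$$CAn^{-1/2}s^{2+d/2}=CA(h/s)^{d/2-2}\lambda s^d.$$
Let $\mathcal E_D$ be the event that (A.8) holds and that each of the following is at most $c_3A\lambda s^d$: the quantity $|W_D(\theta_2-\theta^*)|$, and the suprema of Lemma 7 for $P$ and for $P_1$. Since $d\ge5$, Markov's inequality gives $\Pr(\mathcal E_D)\ge1/2$ for large $s/h$.

Suppose that $\mathcal E_D$ occurs and that $|\hat g-g^*|\le A\eta s^2$ on $2D$. Define
$$g^\flat=\min\{\hat g,\ \ell_D+As^2(\tfrac12P-\tfrac14)\}.$$
This concave function is within $A\eta s^2$ of $\ell_D+As^2P_1$ on $2D$. Because $\eta<1/16$, it equals $\ell_D+As^2P_1$ on a neighborhood of $V$, and it equals $\hat g$ on a neighborhood of the boundary of $D$.

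Now set
$$g^\sharp=g^\flat+As^2(P_2-P_1)+A\psi\ \text{ on }D,\qquad g^\sharp=\hat g\ \text{ elsewhere}.$$
This function is locally concave, hence concave. It is also nondecreasing: the slopes of $\ell_D$ are at least $A$, and the functions added to $\ell_D$ have slopes $O(As)$.

Choose a jet $\theta^\flat$ of $g^\flat$ that equals $\theta_1$ on $V$. Then $g^\sharp$ has a feasible jet $\theta^\sharp$ equal to $\theta^\flat+\theta_2-\theta_1+A\theta_\psi$ on $D$ and to $\hat\theta$ elsewhere. It satisfies
$$\begin{aligned}W(\theta^\sharp-\hat\theta)&=W_D(\theta^\flat-\theta_1)-W_D(\hat\theta-\theta^*)+W_D(\theta_2-\theta^*)+AW(\theta_\psi)\\&\ge c_3A\lambda s^d.\end{aligned}$$

On the other hand, $g^\sharp-\ell_D$ is $O(As^2)$ on $2D$, so its supergradients on $D$ are $O(As)$. Therefore
$$J(\theta^\sharp)-J(\hat\theta)\le\delta^d\sum_{x_i\in D}J_i(\theta^\sharp)\le CA^2s^{d+4}=CA^2\lambda s^d,$$
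where $C$ does not depend on $A$. For small $A$, the vector $\theta^\sharp$ has a smaller value of $J-2W$ than $\hat\theta$, which is a contradiction. Hence, on $\mathcal E_D$,
$$\sup_{2D}|\hat g-g_0|>A\eta s^2/2.$$

**Step 5: summation.** We claim that $\|\hat g-g_0\|_{4D}^2\ge cs^{d+4}$ on $\mathcal E_D$. We may assume that this quantity is at most $s^{d+4}$. Lemma 3, applied to $\hat g-\ell_D$, then shows that $\hat g-g_0$ is $Cs$-Lipschitz on $2D$. So $|\hat g-g_0|\ge A\eta s^2/4$ on a subcube of side $cA\eta s\ge\delta$, which proves the claim.

The truncated loss is thus at least $cs^{d+4}\sum_D1_{\mathcal E_D}$. The expectation of this is at least $cs^4=c\lambda$. ∎

#### Putting things together

We first record the standard bound
$$R_n(h)\ge cn^{-4/(d+4)}.\tag{A.9}$$
Put $\rho=n^{-1/(d+4)}$, and let $p_1,\dots,p_N$ be the points of $\delta\lceil8\rho/\delta\rceil\mathbb Z^d$ in $B(0,\rho_0)$. For small $c_4$, and then small $c_5$, the functions
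$$-c_4\sum_k\log(1+e^{-x^{(k)}})+c_5\rho^2\sum_l\iota_l\,\phi((x-p_l)/\rho),\qquad\iota\in\{0,1\}^N,$$
belong to $G^\beta$. The bumps have disjoint supports, and each attains its maximum at $cm/N$ or more evaluation points.

Changing one coordinate of $\iota$ changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\rho^{d+4}=C$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\iota$ has worst-case expected Hamming error at least $cN$. This gives (A.9), in fact for any estimator.

Suppose now that $h^{\beta+2}\ge2C_0(\lambda+r_n)$, where we may take $C_0\ge1$. Then $v\le h^\beta\le h$, so $hv^2\le\lambda$, and Proposition 2 proves the theorem. Otherwise it suffices to bound $R_n(h)$ below in terms of $\lambda+r_n$.

- If $d\le3$, then $\lambda=(h^4)^{(4-d)/8}r_n^{(4+d)/8}$ and $h^4\le2C_0(\lambda+r_n)$. These imply $\lambda\le Cr_n$, so (A.9) suffices.
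- If $d=4$, then $\lambda+r_n\le2n^{-1/2}\log n$, so (A.9) gives the stated bound.
- If $d\ge5$ and $nh^{d+4}\le c_0$, combine Proposition 3 with (A.9).
- If $d\ge5$ and $nh^{d+4}>c_0$, then $\lambda\le Cr_n$, so (A.9) suffices. ∎

### A.5 Proof of Theorem 3

**First claim: LL.** By Lemma 1, the LL error at $x_i$ is at most $C(\omega_i+\sum_{k=0}^d|\xi_{ik}|)$. By Lemma 2, the conditional root mean square of the untruncated loss is therefore at most $C(h^{\beta+2}+v^2)$.

The LL weights at $x_i$ sum to one, and at most $Cnh^d$ of them are nonzero. So the variance at each point is at least $cv^2$.

For the bias, take the function $g_0$ of Proposition 2. The convergence of kernel averages in Step 3 of that proof shows that the conditional bias at points of $I$ in the strips is
$$-Ah\Big\{\frac{k_1}{\int K}+O(\tau+\eta)+o(1)\Big\}.$$
These points have weight at least $cN\tau h$. For small $\tau$ and $\eta$, the conditional mean loss is thus at least $c(h^{\beta+2}+v^2)$, with design probability tending to one. The inequality $1\wedge x\ge x-x^2$ and the root mean square bound show that truncation does not change this order.

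**Second claim: CNLS.** Repeat the proof of Proposition 3 with $h=n^{-1/d}$, $v=1$, $\lambda=n^{-2/d}$ and
$$J(g)=\frac1n\sum_j(g-g_0)^2(X_j),\qquad W_D(g)=\frac1n\sum_{X_j\in D}\epsilon_jg(X_j).$$

For each $D$, replace the event of Lemma 1 by the following one: $D$ contains at most $Cns^d$ observations, and a fixed fraction of the sets $\{\phi_l=1\}$ contain an observation. This event has probability tending to one by Chebyshev's inequality, because the occupancy indicators are negatively correlated and have means bounded below.

On this event, $W_D(u)$ has sub-Gaussian norm at most $Cn^{-1/2}s^{d/2}\sup|u|$. It is also bounded by $\sup|u|$ times a single variable whose root mean square is at most $Cs^d$. These are the only two facts needed in Lemma 4 when $d\ge5$. There are no slope terms, so Lemma 7 follows from its Step 1.

Each occupied bump has $\operatorname{Var}Z_l\ge\sigma^2/n^2$, which gives (A.8). Steps 3 and 4 now apply without jets, and Step 5 needs only $\delta=o(s)$, where $s=n^{-1/(2d)}$. Hence $R_n^{CNLS}\ge cn^{-2/d}$. ∎
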